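# How Many Solved Clauses Does Functional Uncertainty Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Backofen has shown that the two classical methods for functional uncertainty are different controls on one rule system, which turns a feature description into an equivalent set of solved clauses. We determine how small such a set can be. Fix a finite set of at least two features, and let $n$ be the length of the description, with its languages written as regular expressions. In the worst case, the number of solved clauses needed to represent all solutions is $2^{\Theta(n^3)}$ for Backofen's prime clauses, $2^{\Theta(n^2)}$ for the syntax of Kaplan and Maxwell, and $2^{\Theta(n^2\log\log n/\log n)}$ for acyclic descriptions. The lower bounds are unconditional and hold for every control, even if divergence constraints are left unsolved. We also give examples where delaying these constraints saves a factor $2^{n^{2-o(1)}}$ in the number of clauses, and examples where Backofen's delaying control costs a factor $2^{\Omega(n^3)}$.

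## 1 Introduction

Functional uncertainty is the device by which LFG describes long-distance dependencies [8]. A constraint $xLy$ says that some path in the regular language $L$ leads from $x$ to $y$. For instance, $s\ \mathit{focus}\ x\wedge s\ \mathit{comp}^*\mathit{obj}\ x$ covers *What did Ann read?* as well as *What did Bob say that Ann read?* Since features are functional, the paths chosen for different constraints may overlap. A solver therefore splits a description into a disjunction of *solved clauses*, in which the remaining choices are independent.

Kaplan and Maxwell [7] gave such a solver for acyclic descriptions. Backofen [2] covered cyclic ones by passing through *pre-solved clauses*, which record that two paths diverge without saying where. In [3] he presented both methods as controls on a common set of rules. He proved that every input has a finite equivalent set of solved clauses, and argued by an example that a good choice of control keeps the disjunction small. We know of no earlier bounds on how small it can be kept.

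We settle this question up to a constant in the exponent. For inputs of size $n$ over a fixed finite set of at least two features, the worst-case numbers are as follows, for solved and pre-solved clauses alike.

| Input | Number of clauses needed |
|---|---|
| prime clauses, the inputs of [3] | $2^{\Theta(n^3)}$ |
| Kaplan/Maxwell clauses, with one language per path | $2^{\Theta(n^2)}$ |
| acyclic clauses of either kind | $2^{\Theta(n^2\log\log n/\log n)}$ |

Cycles matter most when there are few constraints. An acyclic Kaplan/Maxwell clause with a fixed number of constraints needs polynomially many solved clauses, while three constraints with a cycle can need $2^{\Omega(n)}$.

The lower bounds make no assumption about how the output is computed. Output clauses may use any number of new variables and arbitrary regular languages. As in all clauses derived in [3], each of their path variables must label just one edge. The bounds concern the representation of all solutions, not the bare satisfiability question. The upper bounds count clauses, not the size of their languages, and come from a direct construction rather than from the rules of [3].

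The closest result we know is the exponential lower bound of Gottlob, Koch and Schulz [5] for rewriting conjunctive queries over trees into acyclic positive queries. Our lower bounds use the fooling-set method of communication complexity [1]. The upper bounds combine the splitting of languages at automaton states [7, 2] with Stallings' folding [9] and with the frontiers that Kapoutsis introduced for two-way automata [6].

Sections 2 and 3 fix the notation and the classes of clauses. Section 4 proves an exchange property of pre-solved clauses, from which Section 5 derives the lower bounds. Section 6 gives the matching upper bounds. Section 7 applies the results to the controls of [3].

## 2 Preliminaries

We fix a finite set $F$ of *features* containing two distinct features $f,g$. Asymptotic constants may depend on $F$. A *path* is a word over $F$. Two paths *diverge* if they are different and neither is a prefix of the other. An *interpretation* is a set of nodes with a partial function for each feature, drawn as labelled *arcs*, and with pairwise disjoint *sorts*.

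First-order variables $x,y,\dots$ denote nodes, and path variables $\mu,\nu,\dots$ denote non-empty paths. Let $s,t$ be features or path variables. A *clause* is a finite conjunction of constraints of the following forms.

| Constraint | Meaning |
|---|---|
| $Ax$ | $x$ has sort $A$ |
| $x\doteq y$ | $x$ equals $y$ |
| $x[s]y$ | $s$ leads from $x$ to $y$ (an *edge*) |
| $s\in L$ | $s$ lies in the regular language $L$ (a *restriction*) |
| $s\amalg t$ | $s$ and $t$ diverge |

Different edges with the same source are *siblings*. The *size* of a clause is its number of symbols. Each variable or sort counts as one symbol, and languages are written as regular expressions with union, concatenation, ${}^*$ and ${}^+$. Powers such as $\Sigma^m$ are abbreviations and are counted at full length.

Let $X$ be the set of first-order variables of the input clause $\phi$. A *graph* is an interpretation with a valuation of $X$; the values are its *named* nodes. A clause is *true* in a graph if it holds for some values of its path variables and of its variables outside $X$. Such a graph is a *solution* of the clause, and $\psi$ *entails* $\phi$ if every solution of $\psi$ is one of $\phi$.

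Homomorphisms preserve arcs, sorts and names, so they preserve the truth of clauses. The *reachable part* of a graph consists of the nodes reachable from named nodes. A solution $M$ of $\phi$ is *minimal* if it equals its reachable part, and every solution with a homomorphism to $M$ also admits one from $M$.

## 3 Input Clauses, Output Clauses, and Their Graphs

A clause is *prime* if it has no divergence constraints and each path variable labels at most one edge. A restriction on a feature, or on a variable labelling no edge, is simply true or false, so we assume that inputs have none. A *Kaplan/Maxwell clause* is a prime clause with at most one restriction on each path variable. We write $xLy$ for $x[\mu]y\wedge\mu\in L$ with $\mu$ new.

A clause is *pre-solved* if it satisfies the following conditions.

1. The left side of an equation occurs nowhere else, and no variable has two sorts.
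2. Each path variable labels exactly one edge and has at most one restriction, whose language is non-empty. Restrictions on features are true.
3. No two siblings carry the same feature.
4. Up to symmetry, the divergence constraints are exactly the $s\amalg t$ such that $s,t$ label siblings and are not both features.

It is *solved* if it is pre-solved and has no divergence constraints. Thus an edge with a path variable has no sibling in a solved clause. These are the definitions of [3], together with its condition (Ad1) that each path variable labels exactly one edge.

A set of clauses *represents* $\phi$ if the solutions of its members are together exactly the solutions of $\phi$. Let $\operatorname{pre}(\phi)$ and $\operatorname{sol}(\phi)$ be the least numbers of pre-solved and of solved clauses that represent $\phi$. Clearly $\operatorname{pre}(\phi)\le\operatorname{sol}(\phi)$.

A prime clause is *acyclic* if it is represented by solved clauses whose edges form no directed cycle. This includes the clauses covered by the termination theorem of [3], namely those with no cyclic derivative. A prime clause is *tree-shaped* if it has no equations and its edges form a directed tree. We shall see in Section 6 that tree-shaped clauses are acyclic.

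A *frame* is a finite directed multigraph in which the variables of $X$ name some of the nodes. A *labelling* $u$ gives each edge $e$ a non-empty path $u_e$, such that the labels of siblings diverge. The graph $M(u)$ spells out these labels, sharing the common prefixes of siblings. Its nodes are the frame nodes and the pairs $(x,w)$, where $w$ is a non-empty proper prefix of the label of an edge leaving $x$. Two facts are immediate.

- **(F1)** Walks of $M(u)$ between frame nodes correspond one-to-one to walks of the frame, and they visit the same frame nodes. Different edges end in different arcs.
- **(F2)** Suppose the frame nodes are mapped into a graph, preserving names, so that each $u_e$ leads from the image of the source of $e$ to the image of its target. Then the map extends to a homomorphism on $M(u)$.

A pre-solved clause $\psi$ has a frame, consisting of its edges and its variables (including $X$), identified along its equations. A path valuation $\alpha$ satisfying its restrictions and divergence constraints is a labelling of this frame. Let $C_\alpha$ be $M(\alpha)$ with the sorts of $\psi$ added. Then $\psi$ is true in $C_\alpha$, and by (F2), $C_\alpha$ maps to every graph in which $\psi$ holds under $\alpha$. We say that $\psi$ *generates* the reachable part of $C_\alpha$ and every graph isomorphic to it.

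**Lemma 1.** *Let $\psi$ be pre-solved and entail $\phi$. Every graph generated by $\psi$ is a solution of $\phi$. If $\psi$ is true in a minimal solution $M$ of $\phi$, then $\psi$ generates $M$.*

*Proof.* Each $C_\alpha$ is a solution of $\phi$. The walks witnessing this start at named nodes, so the reachable part is a solution too.

If $\psi$ is true in $M$, there is a homomorphism $h:C_\alpha\to M$ for some $\alpha$. Minimality gives a homomorphism $i:M\to C_\alpha$. The map $hi$ fixes the named nodes. Since features are functional and all nodes of $M$ are reachable, it is the identity.

Suppose an arc leads from $i(p)$ to $q$. Applying $h$ and then $i$ gives an arc with the same feature from $i(p)$ to $ih(q)$, so $q=ih(q)$. Hence the image of $i$ is the whole reachable part of $C_\alpha$, and $h$ inverts $i$ on it. ∎

**Lemma 2.** *A solution $M(u)$ of $\phi$ is minimal in each of the following cases.*

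*(a) Every frame node has exactly one name. For every frame edge $e$ from $x$ to $y$, $\phi$ contains a constraint $xLy$ such that $u_e$ is the only word of $L$ leading from $x$ to $y$ in $M(u)$.*

*(b) $M(u)$ is a tree with root $x_0$ whose leaves are all named, and every variable of $\phi$ is reachable from $x_0$ along edges of $\phi$.*

*Proof.* Let $C$ be a solution that maps to $M(u)$. In case (a), the witness of $xLy$ in $C$ must be $u_e$, so (F2) applies.

In case (b), the witness of each edge of $\phi$ in $C$ must be the unique path between its ends in $M(u)$. So for every variable $z$, the path from $x_0$ to $z$ in $M(u)$ also leads from $x_0$ to $z$ in $C$. These paths cover $M(u)$. Sending the node reached by $w$ in $M(u)$ to the node reached by $w$ in $C$ is therefore a homomorphism. ∎

## 4 Exchanging Edges

Consider a family of labellings of one frame. We call an edge a *data edge* if no sibling has the same target, and in every labelling of the family its label begins with $f$ while those of its siblings begin with $g$. The next lemma shows that a pre-solved clause cannot correlate the label of a data edge with the rest of the graph.

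**Lemma 3 (Exchange).** *Let $u,v$ label a frame all of whose nodes are named, and let $e$ be a data edge. Let $u'$ be $u$ with $u_e$ replaced by $v_e$. If a pre-solved clause $\psi$ generates $M(u)$ and $M(v)$, then it generates $M(u')$.*

*Proof.* Identify $M(u)$ and $M(v)$ with the reachable parts of $C_\alpha$ and $C_\beta$. Let $e$ go from $x$ to $y$. In both graphs, $e$ is spelled out by a *chain*: a walk whose inner nodes are distinct and unnamed, and have exactly one incoming and one outgoing arc.

By (F1), the chain in $M(u)$ corresponds to a walk $\pi$ in the frame of $\psi$ with $\alpha(\pi)=u_e$. Its inner variables are distinct and unnamed. In $C_\beta$, the same $\pi$ gives a walk from $x$ to $y$ without named inner nodes. The only such walk in $M(v)$ is the chain of $e$. Hence $\beta(\pi)=v_e$.

Now let $d$ be an edge of $\psi$ outside $\pi$ whose source is reachable from a named variable. We make three observations.

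- The edge $d$ does not end at an inner variable of $\pi$. Otherwise the chain in $M(u)$ would have a second incoming arc there.
- It does not start at an inner variable of $\pi$. Otherwise it would diverge under $\alpha$ from its sibling in $\pi$, and the chain would branch.
- If it starts at $x$, its $\alpha$-value does not begin with $f$, for the same reason.

Let $\gamma$ agree with $\beta$ on the path variables of $\pi$, and with $\alpha$ elsewhere. Every path variable labels just one edge, so only the labels of $\pi$ change. All restrictions hold under $\gamma$. The only edge of $\pi$ that can have siblings is the first, and its value still begins with $f$. So the divergence constraints hold as well.

By the three observations, the reachable part of $C_\gamma$ is that of $C_\alpha$ with the chain for $u_e$ replaced by a chain for $v_e$. This graph is $M(u')$. ∎

All our lower bounds follow one pattern.

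**Lemma 4.** *Consider a frame all of whose nodes are named. Let a family of its labellings be parametrized by $p$ pairs $(c_s,c'_s)$, whose entries range independently over a set of size $q$. Assume the following.*

1. *Each entry is stored on a data edge, and the label of an edge depends only on the entries stored on it.*
2. *For each $s$, the entries $c_s$ and $c'_s$ are stored on different edges.*
3. *$M(u)$ is a solution of $\phi$ if and only if $c_s=c'_s$ for all $s$, and it is then minimal.*

*Then $\operatorname{pre}(\phi)\ge q^p$.*

*Proof.* There are $q^p$ choices of entries that give solutions. Suppose a pre-solved $\psi$ entails $\phi$ and is true in the graphs $M(u)$, $M(v)$ of two such choices. By Lemma 1 it generates both.

Take $s$ such that the two choices differ in $c_s$, and exchange the edge storing $c_s$. This changes $c_s$ but not $c'_s$. By Lemma 3, $\psi$ then generates a graph that is not a solution, contrary to Lemma 1. So each choice needs a clause of its own. ∎

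The argument uses only finite minimal solutions. It therefore also applies to sets of pre-solved clauses that entail $\phi$ and cover just those solutions.

## 5 Forcing Many Pre-Solved Clauses

We use eight *letters*, each standing for three features:
$$0=fff,\quad 1=ffg,\quad \#=fgf,\quad \square=fgg,$$
$$\mathsf a=gff,\quad \mathsf b=gfg,\quad \mathsf o=ggf,\quad \diamond=ggg.$$
All labels and languages below are built from letters. We measure lengths and positions in letters, and count positions from $0$. Put $B=(0|1)$ and $W=B^*\#$.

The first example is a ring. One further constraint runs around the ring many times and compares new pairs of bits in each round.

**Proposition 5.** *Let $r\ge2$ be a power of two and let $m$ be odd. There is a Kaplan/Maxwell clause $\phi$ with $r+1$ edges and size $O(r+m)$ such that $\operatorname{pre}(\phi)\ge2^{rm/2}$.*

*Proof.* Let $\Sigma=(0|1|\#)$, and for $c\in\{0,1\}$ put
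$$P_c=c\,\Sigma^{m-1}(\#\,\Sigma^{m-1})^*,\qquad K=(P_0P_0\mid P_1P_1)^+.$$
A word over $\Sigma$ beginning with a bit is in $K$ exactly when two conditions hold. Its length is a multiple of $m$, and the bits at positions divisible by $m$ form a word of $(00|11)^+$. With indices modulo $r$, let
$$\phi=\bigwedge_{i<r}x_i\,W\,x_{i+1}\ \wedge\ x_0\,K\,x_0 .$$

The frame is the ring $x_0,\dots,x_{r-1}$. The edge leaving $x_i$ has label $w_i\#$, where $w_i\in B^m$ is arbitrary. A closed walk at $x_0$ has $T$ edges with $r\mid T$. Its length $T(m+1)$ is divisible by $m$ if and only if $m\mid T$, that is, if and only if $rm\mid T$.

The bits of the $t$-th edge of the walk occupy $m$ consecutive positions starting at $t(m+1)$. Exactly one of these positions is divisible by $m$, and it holds the bit
$$c_t=w_{t\bmod r}[-t\bmod m].$$
By the Chinese remainder theorem, $c_0,\dots,c_{rm-1}$ list each of the $rm$ stored bits once, and the sequence then repeats. So the ring is a solution if and only if $c_{2s}=c_{2s+1}$ for all $s<rm/2$.

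The two bits of a pair lie on different edges, and the solutions are minimal by Lemma 2(a). Lemma 4 gives the bound. ∎

In a prime clause, several restrictions can cooperate on one path. This allows each edge to store quadratically many bits. We address a bit by two coprime counters, whose values the walk records by placing markers.

**Proposition 6.** *Let $r\ge2$ be a power of two and let $m$ be odd. There is a prime clause $\phi$ with $4r+1$ edges and size $O(r+m)$ such that $\operatorname{pre}(\phi)\ge2^{rm(m+2)/2}$.*

*Proof.* Let $N=m(m+2)$ and $\Delta=(0|1|\#|\mathsf o)$. For $c\in\{0,1\}$ put
$$Q_c=\mathsf o^*\,\mathsf a\,\Delta^{m-1}(\Delta^m)^*\;c\;\Delta^{m+1}(\Delta^{m+2})^*\,\mathsf b\,\mathsf o^* .$$
Thus the distance from $\mathsf a$ to the chosen $c$ is a multiple of $m$, and the distance from there to $\mathsf b$ is a multiple of $m+2$. Define
$$
\begin{aligned}
K_0&=(\mathsf o^*\mathsf a\,\mathsf o^*\,W\,\mathsf o^*\mathsf b\,\mathsf o^*)^+,\\
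K_1&=\big((\mathsf a|\mathsf o)^{2m+1}\,W\,(\mathsf b|\mathsf o)^{2m+2}\big)^+,\\
K_2&=\big((\Delta|\mathsf a|\mathsf b)(\Delta|\mathsf b)^{m-1}\big)^+,\\
K_3&=\big((\Delta|\mathsf a|\mathsf b)(\Delta|\mathsf a)^{m+1}\big)^+,\\
K_4&=(Q_0Q_0\mid Q_1Q_1)^+,
\end{aligned}
$$
and
$$\phi=\bigwedge_{i<r}\big(x_i\,W\,x_{i+1}\wedge x_i\,\mathsf a\,x_i\wedge x_i\,\mathsf b\,x_i\wedge x_i\,\mathsf o\,x_i\big)\ \wedge\ x_0[\mu]x_0\ \wedge\ \bigwedge_{j\le4}\mu\in K_j .$$

The frame is the ring with three loops $\mathsf a,\mathsf b,\mathsf o$ at every node. The ring edges are data edges, with labels $w_i\#$ for arbitrary $w_i\in B^N$. Let $D=4(m+1)$, which is coprime to $N$, and put
$$c_t=w_{t\bmod r}[-(tD+2m+1)\bmod N].$$
Again $c_0,\dots,c_{rN-1}$ list each stored bit once. We claim that the graph is a solution if and only if $c_{2s}=c_{2s+1}$ for all $s<rN/2$.

Suppose a closed walk at $x_0$ has a label $z$ lying in all $K_j$. By $K_1$, we have $z=z_0\cdots z_{T-1}$ with $r\mid T$ and
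$$z_t=p_t\,w_{t\bmod r}\,\#\,q_t,\qquad p_t\in(\mathsf a|\mathsf o)^{2m+1},\quad q_t\in(\mathsf b|\mathsf o)^{2m+2}.$$
By $K_0$, each $p_t$ contains exactly one $\mathsf a$, and each $q_t$ exactly one $\mathsf b$. By $K_2$ and $K_3$, every $\mathsf a$ has a position divisible by $m$, every $\mathsf b$ has a position divisible by $m+2$, and $N$ divides $|z|$.

Since $|z_t|=N+D$, it follows that $N\mid T$, and hence $rN\mid T$. The bits of $z_t$ occupy $N$ consecutive positions starting at $t(N+D)+2m+1$. So $c_t$ is the only bit of $z_t$ at a position divisible by $N$.

Now factor $z$ into words of $Q_0$ and $Q_1$ according to $K_4$. Each factor contains exactly one $\mathsf a$ and one $\mathsf b$, so the $t$-th factor contains the two markers of $z_t$. Its chosen bit lies between them, at a position divisible by both $m$ and $m+2$. That bit is therefore $c_t$, and $K_4$ gives $c_{2s}=c_{2s+1}$.

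Conversely, suppose these equalities hold, and take $T=rN$. Each $p_t$ is long enough to contain a position divisible by $m$, and we put its $\mathsf a$ there. Likewise we put the $\mathsf b$ of $q_t$ at a position divisible by $m+2$. We fill the remaining places with $\mathsf o$. The loops make the resulting $z$ the label of a closed walk at $x_0$. It lies in $K_0,\dots,K_3$, and it lies in $K_4$ because $z_t\in Q_{c_t}$.

This proves the claim. Lemmas 2(a) and 4 finish the proof. ∎

Without cycles, a path crosses an edge at most once. We compensate by using many short constraints, each of which reads its own field of every edge.

**Proposition 7.** *Let $\ell\ge2$ and let $r\ge2$ be even. There is a tree-shaped Kaplan/Maxwell clause $\phi$ of size $O(r+\ell2^\ell)$ such that $\operatorname{pre}(\phi)\ge\ell^{\,r2^{\ell-1}}$.*

*Proof.* Let $J=\{0,1\}^\ell$, in lexicographic order. For a vector $c=(c_j)_{j\in J}$ with $0\le c_j<\ell$, put
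$$w(c)=\Big(\prod_{j\in J}\square^{c_j}\,j\,\square^{\ell-c_j}\Big)\#.$$
The maximal blocks of bits in $w(c)$ are the words $j\in J$, so each $j$ occurs exactly once. Modulo $\ell$, there are $c_j$ letters before it, and $-c_j$ letters between it and $\#$.

Let $\Gamma=(0|1|\square)$, $E_0=\#$ and $E_{i+1}=(\#\mid\Gamma E_i\Gamma)$. The expression
$$E=(\Gamma^\ell)^*\,E_{\ell-1}\,(\Gamma^\ell)^*$$
has length $O(\ell)$. It denotes the words $v\#v'$ with $v,v'\in\Gamma^*$ and $|v|\equiv|v'|\pmod\ell$. Put
$$H_j=(\Gamma^*\,j\,E\,j\,\Gamma^*\#)^+ .$$
Each iteration of $H_j$ contains two letters $\#$ and ends with the second. Hence, for vectors $c^0,\dots,c^{r-1}$,
$$w(c^0)\cdots w(c^{r-1})\in H_j\iff -c^{2s}_j\equiv c^{2s+1}_j\pmod\ell\ \text{ for all }s<r/2.\tag{1}$$

Let
$$\phi=\bigwedge_{i<r}x_i\,(\Gamma^*\#)\,x_{i+1}\ \wedge\ \bigwedge_{j\in J}x_0\,H_j\,y_j .$$
The frame is the path $x_0,\dots,x_r$, whose last node is also named by all $y_j$. The edge leaving $x_i$ has label $w(c^i)$. By (1), the graph is a solution if and only if the $r2^{\ell-1}$ pairs $(-c^{2s}_j,\,c^{2s+1}_j)$ all agree modulo $\ell$. Now apply Lemmas 2(b) and 4. ∎

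## 6 Generating Few Solved Clauses

We next show that these examples are essentially the worst possible.

**Theorem 8.** *Let $\phi$ be a prime clause of size $n$ with $k\ge1$ edges.*

*(a) $\operatorname{sol}(\phi)\le2^{O(kn^2)}$.*

*(b) If $\phi$ is a Kaplan/Maxwell clause, then $\operatorname{sol}(\phi)\le2^{O(kn)}$.*

*(c) If $\phi$ is acyclic, then $\operatorname{sol}(\phi)\le2^{O(kn\log\log n/\log n)}$. If it is also a Kaplan/Maxwell clause, then $\operatorname{sol}(\phi)\le n^{O(k^2)}$.*

*Proof.* We eliminate the equations of $\phi$ by substitution and restore them in the output. We treat an edge with a feature as an edge with a path variable restricted to that feature. For each solution $I$ we construct a solved clause that is true in $I$ and entails $\phi$. We then count the clauses that can arise.

*Folding.* Fix path values witnessing $\phi$ in $I$. Take one node for each variable, and for each edge add a fresh walk spelling its value. As long as two arcs have the same source and feature, identify them and their targets. The natural map to $I$ survives each identification. With the sorts of $\phi$ added, the result $G$ is therefore a solution that maps to $I$.

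Initially, the number of arcs minus the number of nodes is $k$ minus the number of variables. An identification removes one arc and at most one node. Hence in $G$,
$$\sum_{p\text{ named}}\operatorname{outdeg}(p)+\sum_{p\text{ unnamed}}(\operatorname{outdeg}(p)-1)\le k,$$
and the same holds for in-degrees. Every unnamed node has both degrees at least $1$.

Call a node *essential* if it is named or one of its degrees exceeds $1$. There are at most $2k$ unnamed essential nodes. The essential nodes cut $G$ into *segments*, and the displayed inequality shows that there are at most $3k$ of these.

The *skeleton* of $G$ is the multigraph of essential nodes and segments. It records the names, the first feature $f_e$ of each segment $e$, and whether $e$ has length one. Variables in no edge stay isolated, and there are at most $4k$ other essential nodes. So there are $2^{O(k\log2k)}$ possible skeletons.

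*The solved clause.* Suppose we have chosen for each segment $e$ a regular language $R_e$ containing its label. Take one variable for each essential node, and equate the other names of that node to it. Add the sorts of $\phi$. For a segment $e$ from $x$ to $y$, add $x[f_e]y$ if it has length one. Otherwise add
$$x[f_e]z_e\ \wedge\ z_e[\nu_e]y\ \wedge\ \nu_e\in\{w\mid f_ew\in R_e\},$$
with new variables $z_e,\nu_e$.

The resulting clause $\psi$ is solved. It is true in $G$, and hence in $I$. In every solution of $\psi$, each segment $e$ is realized by a word of $R_e$. It remains to choose the $R_e$ from a small family, in such a way that $\psi$ entails $\phi$.

For each expression $L$ of $\phi$, take its position automaton [4]. It has at most $|L|+1$ states, no empty transitions, and no transition into its initial state. Let $L_{pq}$ be the set of words leading from state $p$ to state $q$. For each restriction $\mu\in L$, fix an accepting run along the walk of $\mu$ in $G$.

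*Part (a).* Let $\tau_e$ be the set of triples $(L,p,q)$ such that a chosen run for $L$ crosses $e$ from $p$ to $q$. Let $R_e$ be the intersection of the corresponding $L_{pq}$, or $F^+$ if there are none.

In any solution of $\psi$, following the original sequence of segments gives a value of $\mu$ that meets all its restrictions. So $\psi$ entails $\phi$. There are $O(n^2)$ possible triples, hence $2^{O(n^2)}$ choices for each of at most $3k$ segments. This proves (a).

*Part (b).* Here each $\mu$ has at most one restriction, so we may change its walk to suit a single automaton. An unrestricted $\mu$ keeps its walk. For a restriction $\mu\in L$, view the run as a sequence of pairs (essential node, state), and cut out repetitions. The initial state does not recur, so a non-empty simple path of pairs remains.

Let $\mathrm{In}_{e,\mu}$ and $\mathrm{Out}_{e,\mu}$ be the sets of states in which this path enters and leaves $e$. The crossings of $e$ define a bijection between these sets. Following the idea of [6], we keep the sets and forget the bijection. Let $R_e$ consist of the words $w$ such that, for each restriction $\mu\in L$, there is a bijection
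$$\sigma:\mathrm{In}_{e,\mu}\to\mathrm{Out}_{e,\mu}\quad\text{with}\quad w\in L_{p,\sigma(p)}\ \text{ for all }p\in\mathrm{In}_{e,\mu}.$$
This language is regular and contains the label of $e$.

Take a solution of $\psi$ and fix $\mu$. For each segment $e$, choose such a bijection $\sigma_e$ for the word realizing $e$. Draw an arrow from $(\text{source of }e,\,p)$ to $(\text{target of }e,\,\sigma_e(p))$ for each $p\in\mathrm{In}_{e,\mu}$.

The in-degree and out-degree of each pair do not depend on the bijections, so they are those of the original simple path. The initial pair has one outgoing arrow and no incoming one, and the final pair has the reverse. Every other pair has one of each or none. Following the arrows from the initial pair therefore leads to the final pair. This spells a word of $L$ that leads from the source of $\mu$ to its target. So $\psi$ entails $\phi$.

For one segment, all the sets $\mathrm{In}_{e,\mu}$ and $\mathrm{Out}_{e,\mu}$ are described by $O(n)$ bits. This proves (b).

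*Part (c).* Some cycle-free solved clause entailing $\phi$ is true in $I$. Its graph $C_\alpha$ is a cycle-free solution that maps to $I$. We apply the construction of part (a) to $C_\alpha$ instead of $I$. Then $G$ is cycle-free, so each restriction contributes at most one triple to each $\tau_e$. For a Kaplan/Maxwell clause, this leaves $n^{O(k)}$ choices per segment and $n^{O(k^2)}$ clauses in all.

For the general bound, choose $\varepsilon>0$ such that, for large $n$, there are at most $\sqrt n$ regular expressions of length at most $\varepsilon\log n$. These short expressions have $O(\sqrt n\log^2n)$ triples altogether, and we record their part of $\tau_e$ with one bit per triple. For a restriction with a longer expression $L$, we record its triple, if any, with
$$O(\log|L|)=|L|\cdot O(\log\log n/\log n)$$
bits. The lengths sum to $O(n)$, so $\tau_e$ is described by $O(n\log\log n/\log n)$ bits. This proves (c). ∎

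If $\phi$ is tree-shaped, the graph before folding is a tree, and each identification keeps it a tree. The solved clauses constructed above are then cycle-free. So tree-shaped clauses are acyclic, as claimed in Section 3.

## 7 What a Control Can Achieve

We can now state the main result.

**Theorem 9.** *Fix a finite set of at least two features. Over clauses $\phi$ of size at most $n$, the maxima of $\operatorname{pre}(\phi)$ and of $\operatorname{sol}(\phi)$ are both*

1. *$2^{\Theta(n^3)}$ for prime clauses;*
2. *$2^{\Theta(n^2)}$ for Kaplan/Maxwell clauses;*
3. *$2^{\Theta(n^2\log\log n/\log n)}$ for acyclic prime clauses, and also for tree-shaped Kaplan/Maxwell clauses.*

*Proof.* The upper bounds follow from Theorem 8, since $k\le n$. For the first two lower bounds, take $r$ and $m$ of order $n$ in Propositions 6 and 5. For the third, take $r=\ell2^\ell$ in Proposition 7, with $\ell$ as large as the size bound permits. Then $r=\Theta(n)$, $\ell=\Theta(\log n)$ and $2^\ell=\Theta(n/\log n)$. ∎

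These lower bounds apply to every complete set of solved or pre-solved derivatives in [3], whatever the control and the decomposition function. New rules cannot avoid them while the form of the output stays the same. Proposition 5 with $r=2$ needs $2^{\Omega(n)}$ clauses for only three constraints. By Theorem 8(c), no such example exists among acyclic Kaplan/Maxwell clauses.

In the worst case, then, leaving divergence constraints unsolved gains at most a constant factor in the exponent. On individual clauses it can gain much more. The closing example of [3] saves a quadratic factor. The next example saves a factor that is optimal for acyclic clauses, up to a factor $O(\log n)$ in the exponent.

**Theorem 10.** *There are tree-shaped Kaplan/Maxwell clauses $\theta$ of arbitrarily large size $n$ with*
$$\operatorname{pre}(\theta)=1\qquad\text{and}\qquad\operatorname{sol}(\theta)\ge2^{\Omega(n^2\log\log n/\log^2n)}.$$

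*Proof.* We keep the notation of Proposition 7. Put $r=2^\ell$, and identify $J$ with $\{0,\dots,r-1\}$. Let
$$\theta=\bigwedge_{j\in J}\Big(x_0\,(H_j\,\square\,{\diamond}\,0\,j)\,y_j\ \wedge\ x_0\,\big((\Gamma|\#)^*\,{\diamond}\,1\,j\big)\,z_j\Big).$$
Its size is $\Theta(\ell2^\ell)$. Every word of its languages contains exactly one $\diamond$, followed by a tag of $\ell+1$ bits that identifies the constraint. So words from different languages always diverge. Adding all divergence constraints gives an equivalent pre-solved clause, and $\operatorname{pre}(\theta)=1$.

For the lower bound, take the path $x_0,\dots,x_r$ with labels $w(c^0),\dots,w(c^{r-1})$. For each $j$, add an edge labelled ${\diamond}1j$ from $x_{j+1}$ to $z_j$, and an edge labelled $\square{\diamond}0j$ from $x_r$ to $y_j$. The edges of the path are data edges, but the nodes $x_1,\dots,x_r$ are now unnamed. The graph is a solution exactly when the congruences in (1) hold for all $j$. This gives $\ell^{r^2/2}$ solutions, all minimal by Lemma 2(b).

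Suppose a solved clause $\psi$ entails $\theta$ and is true in two of them. By Lemma 1 it generates both. By (F1), its frame has unique walks from $x_0$ to $z_j$ and to $y_0$.

Because $\psi$ is solved, only variables can have two outgoing arcs in a graph $C_\alpha$. The branching node $x_{j+1}$ is therefore a variable of $\psi$, namely the last variable common to those two walks. This description does not depend on $\alpha$.

We may thus use these variables as additional names for $x_1,\dots,x_r$ in both solutions, and apply Lemma 3. As in Lemma 4, one exchange gives a generated graph that violates a congruence in (1). This contradicts Lemma 1. Hence $\operatorname{sol}(\theta)\ge\ell^{r^2/2}$, which is the stated bound. ∎

Finally, we show that always delaying can be very expensive, even when only satisfiability is asked for. Recall that the rules of [3] form three groups.

- $\mathcal R_{\rm simpl}$ simplifies clauses. Its rules (Eq1) and (Eq2) merge siblings with equal values. Its rule (Pre) moves an edge below a sibling whose value is a proper prefix of its own.
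- $\mathcal R_{\rm pre}$ guesses whether two unrelated siblings are equal, prefix-related or divergent.
- $\mathcal R_{\rm solve}$ expands divergence constraints.

The controls $<^{\rm KM}$ and $<^{\rm quasi}$ both simplify first. After that, $<^{\rm KM}$ prefers $\mathcal R_{\rm solve}$ and $<^{\rm quasi}$ prefers $\mathcal R_{\rm pre}$. The latter is the control for which [3] proves decidability in the cyclic case.

We use two facts from [3, Sections 4–6] about clauses derived from a prime clause with simplification first. Simplification terminates on them. And if no rule of $\mathcal R_{\rm simpl}\cup\mathcal R_{\rm pre}$ applies to such a clause other than $\bot$, then it is pre-solved.

Inspection of the rules in $\mathcal R_{\rm simpl}\cup\mathcal R_{\rm pre}$ gives a third fact. Every result entails its premise, and a valuation satisfying the premise satisfies some result. The only adjustment is that (Pre) removes a non-empty prefix from one path value.

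A *refutation* under a control is a finite set of clauses containing the input, with the following property. For each member other than $\bot$, there is a rule instance licensed by the control whose results all belong to the set. This definition allows previously computed clauses to be reused.

**Theorem 11.** *There are unsatisfiable prime clauses of size $O(n)$ that have $<^{\rm KM}$-refutations with $O(1)$ clauses, while all their $<^{\rm quasi}$-refutations have $2^{\Omega(n^3)}$ clauses. For Kaplan/Maxwell clauses the same holds with $2^{\Omega(n^2)}$.*

*Proof.* Let $\phi$ be the clause of Proposition 6 or 5, with $r$ and $m$ of order $n$. Take new variables and different sorts $A_1,A_2$, and let
$$\chi=x'[\mu']y'\wedge x'[\nu']z'\wedge\mu'\in f\wedge\nu'\in f\wedge A_1y'\wedge A_2z'.$$
The input is $\phi\wedge\chi$, which is unsatisfiable.

Under $<^{\rm KM}$, at most four applications of (Join) simplify the input. We then relate $\mu'$ and $\nu'$. Equality fails by (Eq2) and (SClash). Each prefix case fails by (Pre) and (DecClash). Divergence is expanded at once. The results of (Solv2) fail by (DecClash). Each result of (Solv1) makes one of $\mu',\nu'$ begin with a feature other than $f$, and fails by (Intro), (Pre), (DecFeat) and (Empty). This takes a bounded number of clauses.

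Now take a $<^{\rm quasi}$-refutation, and a solution of $\phi$ with witnessing path values. We follow one branch of the refutation. Each rule of $\mathcal R_{\rm simpl}\cup\mathcal R_{\rm pre}$ acts on just one of the two parts of the clause. On the $\phi$-part, we choose a result satisfied by our solution. On $\chi$, the only possible step relates $\mu'$ and $\nu'$, and we choose $\chi'=\chi\wedge\mu'\amalg\nu'$. No rule of these two groups applies to $\chi'$.

The total length of the edge values in the $\phi$-part never increases, and it decreases under (Pre), (Eq1) and (Eq2). So these rules are used finitely often. After their last use, each step in $\mathcal R_{\rm pre}$ relates a new pair from a fixed set of edges, and simplification terminates between such steps.

The branch therefore reaches a pre-solved clause $\psi\wedge\chi'$, and no rule of $\mathcal R_{\rm solve}$ is licensed before that point. The clause $\psi$ entails $\phi$ and is true in our solution. As the solution varies, the clauses $\psi$ obtained in this way represent $\phi$. So the refutation has at least $\operatorname{pre}(\phi)$ members. ∎

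The contradiction in this last example is easy to find, so Theorem 11 is a limit on one control only. Theorem 9 limits every method that returns all solutions as solved or pre-solved clauses.
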